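\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tx}{\widetilde{x}}

\title{How eigenvector error bounds for polynomial eigenvalue problems depend on the linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nakatsukasa and Tisseur, and later P\'erez, bounded the error in an approximate eigenvector of a matrix polynomial by a residual norm divided by a separation.
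The separation comes from a linearization, although neither the error nor the residual involves one.
We ask which linearization gives the smallest bound.
We consider regular $n\times n$ polynomials of degree $d$, with $n,d\geq 2$, a finite eigenvalue, and an approximate eigenvalue outside the spectrum.
We sharpen the bound for block Kronecker linearizations and find its exact minimum over all such linearizations with given block sizes.
For pencils of bounded norm this family yields only two bounds, up to factors that depend on $d$ and on the norm: those of the first and of the second Frobenius companion form.
The first can exceed the second by an arbitrarily large factor, even when the eigenvalues are far apart.
For a polynomial of unit norm, no linearization with one-sided factorizations and eigenvector recovery improves on the second form by more than a factor $6d^2\max\{1,\Gamma\}$, where $\Gamma$ is a normwise version of its standard backward error amplification bound.
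When the polynomial is scaled down, the bound from the second form decreases to the best possible residual bound.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let
\begin{equation}\label{eq:poly}
P(\lambda)=\lambda^dA_d+\cdots+\lambda A_1+A_0,\qquad A_i\in\C^{n\times n},
\end{equation}
be a regular matrix polynomial of degree $d$.
The \emph{polynomial eigenvalue problem} asks for its \emph{eigenpairs} $(\lambda_0,x)$, which satisfy $P(\lambda_0)x=0$ and $\|x\|=1$.
It is usually solved through a \emph{linearization}, a $dn\times dn$ pencil $L(\lambda)=A-\lambda B$ that is unimodularly equivalent to $\diag(P(\lambda),I)$.
The outcome is an approximate eigenpair $(\mu,\tx)$ with $\|\tx\|=1$, and one wants to know what the residual $P(\mu)\tx$ says about the acute angle $\angle(x,\tx)$.

Nakatsukasa and Tisseur \cite{NT} answered this by lifting $\tx$ to the linearization and applying the perturbation theory of pencils \cite{SS}.
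P\'erez \cite{Perez} extended their argument to linearizations that have a local right-sided factorization and carry $x$ as a block of their eigenvector.
The resulting bounds have the form
\begin{equation}\label{eq:known}
\sin\angle(x,\tx)\leq\beta\,\|P(\mu)\tx\|,\qquad \beta=\frac{c}{\sep(L)},
\end{equation}
where $\sep(L)$ is the separation of $\mu$ from the pencil that remains after $\lambda_0$ is deflated.
For the first Frobenius companion form one may take $c=(\sum_{i<d}|\mu|^{2i})^{-1/2}$ \cite{NT}.
For every block Kronecker linearization \cite{DLPV} one may take $c=1/\max\{1,|\mu|^{d-1}\}$ \cite[Theorem 5.2]{Perez}.

The error and the residual in \eqref{eq:known} do not involve $L(\lambda)$, so the same pair $(\mu,\tx)$ can be assessed with any of these linearizations.
\emph{Which one gives the smallest $\beta$, and how close is that value to the best possible constant?}
The experiments in \cite{Perez} suggest that the choice is immaterial.
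Linearizations have been compared by their eigenvalue condition numbers \cite{HMT,PerezCond} and by their backward errors \cite{DLPV,HLT,PerezScaled}, but we know of no theoretical comparison of their separations.

We assume throughout that $n\geq2$, that $d\geq2$, that $\lambda_0$ is finite, and that $\mu\in\C$ is not an eigenvalue.
Our answers are expressed through the function and the chordal distance
\begin{equation}\label{eq:kappa}
\kappa(t):=\big\|(I-xx^*+t\,xx^*)P(\mu)^{-1}\big\|\quad(t\geq0),
\qquad
\chi:=\frac{|\mu-\lambda_0|}{\rho\rho_0},
\end{equation}
where $\rho:=(1+|\mu|^2)^{1/2}$ and $\rho_0:=(1+|\lambda_0|^2)^{1/2}$.
The function $\kappa$ is nondecreasing, and $\kappa(0)$ is the least $\beta$ for which \eqref{eq:known} holds for all $\tx$.
Block Kronecker linearizations have a type $(\epsilon,\eta)$, with $\epsilon+\eta+1=d$.
The first Frobenius form has type $(d-1,0)$, and the second has type $(0,d-1)$.

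Our first result is that a linearization of type $(\epsilon,\eta)$ satisfies \eqref{eq:known} with $c=1/\ell$, where
\[
\ell^2=\sum_{i=0}^{\epsilon}|\mu|^{2i}\cdot\sum_{j=0}^{\eta}|\mu|^{2j}.
\]
This contains the Frobenius bound of \cite{NT} and improves the bound of \cite{Perez}.
The minimum of the resulting $\beta$ over all block Kronecker linearizations of $P(\lambda)$ of that type is exactly
\[
\max\Big\{\kappa(\sin\theta_\epsilon),\ \frac1{\ell\sigma}\Big\}
\]
(Theorem \ref{thm:min}).
Here $\theta_\epsilon$ is the angle between $(\mu^\epsilon,\dots,1)$ and $(\lambda_0^\epsilon,\dots,1)$, and $\sigma$ is an explicit function of $\mu$, $\epsilon$ and $\eta$.
The angle vanishes only for $\epsilon=0$.

The same division appears when the linearization is fixed in advance.
Up to factors that depend only on $d$ and on an upper bound for the norm of the pencil,
\[
\beta\asymp\kappa(\chi)\quad\text{if }\epsilon\geq1,
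\qquad\qquad
\beta\asymp\kappa\Big(\chi\,\big(\textstyle\sum_i\|A_ix\|^2\big)^{1/2}\Big)\quad\text{if }\epsilon=0
\]
(Theorem \ref{thm:two}).
The ratio of the first quantity to the second is unbounded, even for normalized quadratics with eigenvalues $0,1,\pm\mathrm{i}$ (Example \ref{ex:diag}).

These two cases are also extremal outside the block Kronecker family.
Theorem \ref{thm:general} estimates $\beta$ from both sides for every linearization covered by \cite{Perez}.
It implies that the first Frobenius form gives the largest bound, up to a factor governed by the conditioning of a block elimination in the competing pencil.
It also implies that, for $P(\lambda)$ of unit norm, the second Frobenius form gives the smallest bound among competitors that in addition have a polynomial left-sided factorization.
This holds up to a factor $6d^2\max\{1,\Gamma\}$, where $\Gamma$ is a normwise version of the competitor's backward error amplification bound from \cite{HLT} (Theorem \ref{thm:extremal}).
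All these results concern the quality of the bounds.
They do not say that one linearization produces more accurate eigenvectors than another.

Section \ref{sec:prelim} sets up the bounds to be compared, and Section \ref{sec:BK} collects the facts that we need about block Kronecker pencils.
General linearizations are treated in Section \ref{sec:general}, and block Kronecker linearizations in Section \ref{sec:BKbounds}.
Section \ref{sec:examples} works out an example and shows that Gaussian test problems are unlikely to reveal the loss it exhibits.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $T^+$ for the pseudoinverse of $T$, and $\Pi_w:=I-ww^*/\|w\|^2$.
For a matrix or vector polynomial $F(\lambda)=\sum_i\lambda^iF_i$ we set $\|F\|_c:=(\sum_i\|F_i\|^2)^{1/2}$.
Thus $\|Px\|_c^2=\sum_i\|A_ix\|^2$, and every pencil satisfies $\|L(\mu)\|\leq\rho\|L\|_c$.

\section{Preliminaries}\label{sec:prelim}

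\subsection{The best possible constant}

By \eqref{eq:kappa}, $\kappa(t)$ is the least number such that
\begin{equation}\label{eq:meaning}
\big(\sin^2\angle(x,\tx)+t^2\cos^2\angle(x,\tx)\big)^{1/2}\leq\kappa(t)\,\|P(\mu)\tx\|
\end{equation}
for all unit vectors $\tx$.
It follows directly from the definition that
\begin{equation}\label{eq:kappaprops}
\kappa(t)\leq\kappa(st)\leq s\,\kappa(t)\quad(s\geq1),
\qquad\qquad
\kappa(0)\,\|P(\mu)\|\geq\|\Pi_x\|=1.
\end{equation}
The next lemma rests on the classical identity $\|E\|=\|I-E\|$, valid for every idempotent matrix $E\neq0,I$; see \cite{Szyld}.

\begin{lemma}\label{lem:proj}
If $T$ is a nonsingular matrix of order at least two and $w$ is a unit vector, then
$\|Tw\|\,\|w^*T^{-1}\|\leq\|T\|\,\|\Pi_wT^{-1}\|$.
\end{lemma}
\begin{proof}
The left-hand side is the norm of the rank-one idempotent $E=Tww^*T^{-1}$, and $I-E=T\Pi_wT^{-1}$.
\end{proof}

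Since $\kappa(t)^2\leq\kappa(0)^2+t^2\|x^*P(\mu)^{-1}\|^2$, Lemma \ref{lem:proj} gives
\begin{equation}\label{eq:loss}
\kappa(t)\leq\kappa(0)\left(1+\frac{t^2\|P(\mu)\|^2}{\|P(\mu)x\|^2}\right)^{1/2}.
\end{equation}

We also use the following observation repeatedly.
If $T(\lambda)$ is a pencil and $T(\lambda_0)w=0$, then there is a constant vector $q$ with
\begin{equation}\label{eq:vecpencil}
T(\lambda)w=(\lambda-\lambda_0)q,\qquad \|Tw\|_c=\rho_0\|q\|,\qquad \|T(\mu)w\|=\chi\rho\,\|Tw\|_c .
\end{equation}

\subsection{The separation}

Let $L(\lambda)$ be a linearization of $P(\lambda)$, and let $v\neq 0$ satisfy $L(\lambda_0)v=0$.
Take a generalized Schur form
\[
Q^*L(\lambda)Z=\begin{bmatrix} * & *\\ 0&\widehat A-\lambda\widehat B\end{bmatrix}
\]
in which the leading block is $1\times1$ and the first column of $Z$ is $v/\|v\|$.
The separation in \eqref{eq:known} is $\sep(L):=\sigma_{\min}(\widehat A-\mu\widehat B)$.
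The last $dn-1$ rows of $Z^*L(\mu)^{-1}Q$ are $\begin{bmatrix}0&(\widehat A-\mu\widehat B)^{-1}\end{bmatrix}$, so
\begin{equation}\label{eq:sep}
\sep(L)^{-1}=\|\Pi_vL(\mu)^{-1}\|.
\end{equation}

\subsection{Right-sided factorizations}

Definition \ref{def:adm} isolates what the argument of \cite{NT,Perez} requires of a linearization.
It is a pointwise version of the one-sided factorizations of \cite{GHT,HLT}.

\begin{definition}[admissible linearization]\label{def:adm}
An \emph{admissible linearization} is a linearization $L(\lambda)$ of $P(\lambda)$, together with an eigenvector $v$ for $\lambda_0$ and vectors $g,h\in\C^d$, such that
\begin{equation}\label{eq:adm}
L(\mu)H=g\otimes P(\mu),\qquad (h^*\otimes I_n)H=I_n,\qquad (h^*\otimes I_n)v\in\operatorname{span}\{x\}
\end{equation}
for some $H\in\C^{dn\times n}$.
Its \emph{bound constant} is $\beta(L):=\|g\|\,\|h\|/\sep(L)$.
\end{definition}

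Properties P1 and P2 of \cite{Perez} ask for a factorization $L(\lambda)H(\lambda)=g(\lambda)\otimes P(\lambda)$ on a set containing $\lambda_0$ and $\mu$, in which some block $H_i(\lambda)$ equals $I_n$.
Such a linearization is admissible with $v=H(\lambda_0)x$, $g=g(\mu)$ and $h=e_i$.
In that case $\beta(L)$ is the constant of \cite[Theorem 4.1]{Perez}.

Let $g_\perp$ and $h_\perp$ have as columns orthonormal bases of the orthogonal complements of $g$ and $h$, and put
\[
D:=(g_\perp^*\otimes I_n)L(\mu)(h_\perp\otimes I_n).
\]
This matrix is nonsingular.
Indeed, if $Dw=0$, then $z=(h_\perp\otimes I_n)w$ satisfies $L(\mu)z=g\otimes r$ for some $r$.
Hence $z=HP(\mu)^{-1}r$, and $0=(h^*\otimes I_n)z=P(\mu)^{-1}r$ forces $z=0$.
We attach two more numbers to an admissible linearization:
\begin{equation}\label{eq:nugamma}
\nu(L):=\frac{\|Lv\|_c}{\|L\|_c\,\|v\|}\leq1,\qquad\qquad \gamma(L):=\rho\,\|L\|_c\,\|D^{-1}\|\geq1 .
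\end{equation}
The first is the relative size of the leading diagonal entry of the Schur form.
The second measures the conditioning of the block elimination that reduces $L(\mu)$ to $P(\mu)$.
Here $D$ plays the part of the state matrix when a linearization is viewed as a Rosenbrock system matrix \cite{DMQV}.

\section{Block Kronecker pencils}\label{sec:BK}

\subsection{Block Kronecker linearizations}

Let $\Lambda_k(\lambda):=[\lambda^k,\dots,\lambda,1]^T$ and $u_k(\lambda):=\Lambda_k(\lambda)/\|\Lambda_k(\lambda)\|$.
Let $L_k(\lambda)$ be the $k\times(k+1)$ pencil with $-1$ on the diagonal, $\lambda$ on the superdiagonal, and zeros elsewhere.
It has full row rank, and $\Lambda_k(\lambda)$ spans its kernel.

\begin{definition}[\cite{DLPV}]
Let $\epsilon,\eta\geq 0$ and $\epsilon+\eta+1=d$.
A \emph{block Kronecker linearization of $P(\lambda)$ of type $(\epsilon,\eta)$} is a pencil
\begin{equation}\label{eq:BK}
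\cL(\lambda)=\begin{bmatrix}M(\lambda)&L_\eta(\lambda)^T\otimes I_n\\ L_\epsilon(\lambda)\otimes I_n&0\end{bmatrix}
\end{equation}
such that
\begin{equation}\label{eq:M}
(\Lambda_\eta(\lambda)^T\otimes I_n)M(\lambda)(\Lambda_\epsilon(\lambda)\otimes I_n)=P(\lambda).
\end{equation}
\end{definition}

Such pencils exist for every type, and all of them are linearizations of $P(\lambda)$ \cite{DLPV}.
The first Frobenius companion form is the case $\eta=0$ with the block row $M(\lambda)=[\lambda A_d+A_{d-1},A_{d-2},\dots,A_0]$.
The second is the case $\epsilon=0$ with the same blocks stacked in a column.
Condition \eqref{eq:M} is preserved by the substitutions
\begin{equation}\label{eq:moves}
M(\lambda)\ \mapsto\ M(\lambda)+(L_\eta(\lambda)^T\otimes I_n)C+C'(L_\epsilon(\lambda)\otimes I_n)
\end{equation}
with constant $C$ and $C'$.
Blocks of size zero, and the terms that involve them, are to be omitted.

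For $k\geq1$, the matrix $L_k(\lambda)L_k(\lambda)^*$ is tridiagonal Toeplitz, with eigenvalues $1+|\lambda|^2-2|\lambda|\cos\frac{j\pi}{k+1}$, $j=1,\dots,k$.
Using $2|\lambda|\leq1+|\lambda|^2$ and $1-\cos\frac\pi{k+1}\geq\frac2{(k+1)^2}$, we get
\begin{equation}\label{eq:svals}
\frac{\sqrt{2(1+|\lambda|^2)}}{k+1}\leq\sigma_{\min}(L_k(\lambda))\leq\|L_k(\lambda)\|\leq\sqrt{2(1+|\lambda|^2)} .
\end{equation}

The following notation is fixed for the rest of the paper:
\begin{gather*}
K_k:=L_k(\mu)\otimes I_n,\qquad U:=u_\epsilon(\mu)\otimes I_n,\qquad V:=\overline{u_\eta(\mu)}\otimes I_n,\\
\ell:=\|\Lambda_\epsilon(\mu)\|\,\|\Lambda_\eta(\mu)\|,\qquad
\theta_k:=\angle(\Lambda_k(\mu),\Lambda_k(\lambda_0)),\\
\sigma:=\Big(1+|\mu|^2-2|\mu|\cos\frac{\pi}{\max\{\epsilon,\eta\}+1}\Big)^{1/2}\geq\frac{\sqrt2\,\rho}{d}.
\end{gather*}
Thus $\sigma$ is the least of the singular values of $K_\epsilon$ and $K_\eta$.
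The columns of $U$ are an orthonormal basis of $\ker K_\epsilon$.
Those of $V$ are an orthonormal basis of the orthogonal complement of the range of $K_\eta^T$.
In particular,
\begin{equation}\label{eq:basic}
V^*M(\mu)U=\frac{P(\mu)}{\ell},\qquad K_\eta^T(K_\eta^T)^+=I-VV^*,\qquad \|(K_\eta^T)^+r\|\leq\frac{\|(I-VV^*)r\|}{\sigma}.
\end{equation}

\subsection{A right-sided factorization for block Kronecker linearizations}

Put $v_1:=u_\epsilon(\lambda_0)\otimes x$.
By \eqref{eq:M}, the vector $M(\lambda_0)v_1$ lies in the kernel of $\Lambda_\eta(\lambda_0)^T\otimes I_n$, which is the range of $L_\eta(\lambda_0)^T\otimes I_n$.
So there is a unique $v_2$ such that
\begin{equation}\label{eq:v2}
M(\lambda_0)v_1+(L_\eta(\lambda_0)^T\otimes I_n)v_2=0 ,
\end{equation}
and $v:=\left[\begin{smallmatrix}v_1\\v_2\end{smallmatrix}\right]$ is the eigenvector of $\cL(\lambda)$ that corresponds to $(\lambda_0,x)$.

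In \cite{Perez}, $g$ and $h$ are multiples of coordinate vectors.
We align them with $V$ and $U$ instead.

\begin{lemma}\label{lem:fact}
Let $H_2:=-(K_\eta^T)^+M(\mu)U$.
The pencil \eqref{eq:BK} is admissible with
\[
H=\begin{bmatrix}U\\H_2\end{bmatrix},\qquad g=\frac1\ell\begin{bmatrix}\overline{u_\eta(\mu)}\\0\end{bmatrix},\qquad h=\begin{bmatrix}u_\epsilon(\mu)\\0\end{bmatrix}.
\]
Moreover, for every $r\in\C^{(\eta+1)n}$,
\begin{equation}\label{eq:solve}
\cL(\mu)^{-1}\begin{bmatrix}r\\0\end{bmatrix}=\ell\,HP(\mu)^{-1}V^*r+\begin{bmatrix}0\\(K_\eta^T)^+r\end{bmatrix}.
\end{equation}
\end{lemma}
\begin{proof}
We have $K_\epsilon U=0$ and, by \eqref{eq:basic},
\begin{equation}\label{eq:MU}
M(\mu)U+K_\eta^TH_2=VV^*M(\mu)U=VP(\mu)/\ell .
\end{equation}
This is the first condition in \eqref{eq:adm}.
The other two hold because $U^*U=I_n$ and $U^*v_1$ is a multiple of $x$.
Finally, $\cL(\mu)$ maps the right-hand side of \eqref{eq:solve} to the vector with blocks $VV^*r+(I-VV^*)r$ and $0$.
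\end{proof}

Block Kronecker linearizations are always taken with these data, so that
\[
\beta(\cL)=\frac{1}{\ell\,\sep(\cL)} .
\]

\section{Two-sided estimates for general linearizations}\label{sec:general}

Our first theorem shows that, when $\gamma(L)$ is moderate, a linearization affects the bound only through the number $\nu(L)$.

\begin{theorem}\label{thm:general}
Every admissible linearization satisfies
\[
\max\Big\{\kappa(0),\ \frac{\kappa(\chi\,\nu(L))}{\sqrt2}\Big\}\leq\beta(L)\leq3\,\gamma(L)^3\,\kappa(\chi\,\nu(L)).
\]
\end{theorem}

The inequality $\kappa(0)\leq\beta(L)$ is the known bound \eqref{eq:known}.
The other two inequalities determine how conservative it is.

\begin{proof}
Rescaling $v$, $g$, $h$, $H$ and $L$ consistently with \eqref{eq:adm} does not change $\beta=\beta(L)$, $\nu(L)$ or $\gamma=\gamma(L)$.
So we may assume $\|v\|=\|h\|=\rho\|L\|_c=1$.
Then $\|L(\mu)\|\leq1$, $\gamma=\|D^{-1}\|$ and $\beta=\|g\|\,\|\Pi_vL(\mu)^{-1}\|$.
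By \eqref{eq:vecpencil},
\[
t:=\chi\,\nu(L)=\|L(\mu)v\|\leq1.
\]

\emph{Lower bounds.}
Let $y\in\C^n$, $r=P(\mu)y$ and $z=Hy=L(\mu)^{-1}(g\otimes r)$.
Then $\|\Pi_vz\|\leq\beta\|r\|$.
Lemma \ref{lem:proj}, applied to $L(\mu)$ and $v$, gives $t|v^*z|\leq\beta\|r\|$.
The contraction $h^*\otimes I_n$ maps $z$ to $y$ and $v$ into $\operatorname{span}\{x\}$.
Hence $\|y\|\leq\|z\|$ and $\|\Pi_xy\|\leq\|\Pi_vz\|$.
This proves $\kappa(0)\leq\beta$.
It also gives
\begin{align*}
\|\Pi_xy\|^2+t^2|x^*y|^2&=(1-t^2)\|\Pi_xy\|^2+t^2\|y\|^2\\
&\leq(1-t^2)\|\Pi_vz\|^2+t^2\|z\|^2=\|\Pi_vz\|^2+t^2|v^*z|^2\leq2\beta^2\|r\|^2,
\end{align*}
that is, $\kappa(t)\leq\sqrt2\beta$.

\emph{Upper bound.}
Change coordinates by the unitary matrices $[\,g/\|g\|,\ g_\perp]\otimes I_n$ and $[\,h,\ h_\perp]\otimes I_n$.
By \eqref{eq:adm}, in the new coordinates
\[
L(\mu)=\begin{bmatrix}T_{11}&T_{12}\\T_{21}&D\end{bmatrix},\qquad
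H=\begin{bmatrix}I_n\\-D^{-1}T_{21}\end{bmatrix},\qquad
v=\begin{bmatrix}\xi x\\v'\end{bmatrix},
\]
and $T_{11}-T_{12}D^{-1}T_{21}=\|g\|P(\mu)$.
With $G:=[\,I_n,\ -T_{12}D^{-1}]$, the block inversion formula reads
\begin{equation}\label{eq:blockinv}
\|g\|\,L(\mu)^{-1}=HP(\mu)^{-1}G+\|g\|\diag(0,D^{-1}).
\end{equation}
We have $\|H\|^2=1+\|D^{-1}T_{21}\|^2=\|D^{-1}[\,T_{21},\ D\,]\|^2\leq\gamma^2$, and likewise $\|G\|\leq\gamma$.

The first block of $v-\xi Hx$ is zero, and its second block is $D^{-1}$ times the second block of $L(\mu)v$.
Therefore $\sin\angle(v,Hx)\leq\|v-\xi Hx\|\leq\gamma t$, and
\[
\|\Pi_vHx\|=\|Hx\|\sin\angle(v,Hx)\leq\gamma^2t .
\]
For every $y$ we obtain
\[
\|\Pi_vHy\|\leq\gamma\|\Pi_xy\|+\gamma^2t|x^*y|\leq\sqrt2\,\gamma^2\|(\Pi_x+t\,xx^*)y\|.
\]
Thus $\|\Pi_vHP(\mu)^{-1}\|\leq\sqrt2\,\gamma^2\kappa(t)$.
Next, $\|g\|\,\|P(\mu)\|=\|L(\mu)H\|\leq\gamma$, so $\|g\|\leq\gamma\kappa(0)$ by \eqref{eq:kappaprops}.
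Multiplying \eqref{eq:blockinv} by $\Pi_v$, we conclude that
$\beta\leq\sqrt2\,\gamma^3\kappa(t)+\gamma^2\kappa(0)\leq3\gamma^3\kappa(t)$.
\end{proof}

A small $\nu(L)$ is therefore desirable, but it has a price.
Suppose that $L(\lambda)$ also has a polynomial left-sided factorization that recovers $x$.
By this we mean that, after rescaling $v$,
\begin{equation}\label{eq:left}
F(\lambda)L(\lambda)=f^T\otimes P(\lambda),\qquad (f^T\otimes I_n)v=x,
\end{equation}
for a matrix polynomial $F(\lambda)$ and a vector $f\in\C^d$.
Define
\[
\Gamma(L):=\frac{\|F\|_c\,\|L\|_c\,\|v\|}{\|P\|_c}.
\]
Higham, Li and Tisseur \cite{HLT} use \eqref{eq:left} to bound the growth of backward errors when an eigenpair of $P(\lambda)$ is recovered from one of $L(\lambda)$.
The number $\Gamma(L)$ is the counterpart of their bound in the norm $\|\cdot\|_c$, evaluated at the exact eigenvector.

\begin{corollary}\label{cor:tradeoff}
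If an admissible linearization satisfies \eqref{eq:left}, then
\[
\beta(L)\geq\frac12\,\kappa\!\left(\frac{\chi\,\|Px\|_c}{\Gamma(L)\,\|P\|_c}\right).
\]
\end{corollary}
\begin{proof}
Write $L(\lambda)v=(\lambda-\lambda_0)q$.
Then $P(\lambda)x=(\lambda-\lambda_0)F(\lambda)q$, and \eqref{eq:vecpencil} gives
\[
\|Px\|_c\leq(1+|\lambda_0|)\|F\|_c\|q\|\leq\sqrt2\,\|F\|_c\|Lv\|_c=\sqrt2\,\Gamma(L)\,\|P\|_c\,\nu(L).
\]
The claim follows from Theorem \ref{thm:general} and \eqref{eq:kappaprops}.
\end{proof}

\section{Eigenvector error bounds from block Kronecker linearizations}\label{sec:BKbounds}

\subsection{The smallest bound of each type}

Within the block Kronecker family the optimization can be carried out exactly.

\begin{theorem}\label{thm:min}
As $\cL(\lambda)$ ranges over the block Kronecker linearizations of $P(\lambda)$ of type $(\epsilon,\eta)$,
\begin{equation}\label{eq:min}
\min_{\cL}\beta(\cL)=\max\Big\{\kappa(\sin\theta_\epsilon),\ \frac1{\ell\sigma}\Big\}.
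\end{equation}
In particular, every such linearization satisfies
\begin{equation}\label{eq:newbound}
\big(\sin^2\angle(x,\tx)+\sin^2\theta_\epsilon\,\cos^2\angle(x,\tx)\big)^{1/2}
\leq\frac{\|P(\mu)\tx\|}{\|\Lambda_\epsilon(\mu)\|\,\|\Lambda_\eta(\mu)\|\,\sep(\cL)}
\end{equation}
for all unit vectors $\tx$.
\end{theorem}
\begin{proof}
By \eqref{eq:meaning}, it is enough to prove \eqref{eq:min}.
Write $\kappa_\epsilon:=\kappa(\sin\theta_\epsilon)$.
For $y\in\C^n$,
\begin{equation}\label{eq:PiU}
\|\Pi_{v_1}Uy\|^2=\|y\|^2-\cos^2\theta_\epsilon\,|x^*y|^2=\|(\Pi_x+\sin\theta_\epsilon\,xx^*)y\|^2 ,
\end{equation}
and hence $\|\Pi_{v_1}UP(\mu)^{-1}\|=\kappa_\epsilon$.

\emph{Step 1: the lower bound.}
Discarding the second block does not increase distances, so
\[
\|\Pi_{v_1}Uy\|\leq\|\Pi_vHy\|\leq\beta(\cL)\,\|P(\mu)y\|.
\]
This gives $\beta(\cL)\geq\kappa_\epsilon$.
It remains to show that $\sep(\cL)\leq\sigma$, and here we use $n\geq2$.

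Suppose first that $\eta\geq\epsilon$.
Choose a unit vector $w$ with $\|L_\eta(\mu)^Tw\|=\sigma$, and a unit vector $y$ such that $w\otimes y$ is orthogonal to $v_2$.
The unit vector $z=\left[\begin{smallmatrix}0\\w\otimes y\end{smallmatrix}\right]$ is orthogonal to $v$, and $\|\cL(\mu)z\|=\sigma$.
By \eqref{eq:sep}, $1=\|\Pi_vz\|\leq\sigma/\sep(\cL)$.

Suppose now that $\epsilon>\eta$.
Choose a unit vector $w$ with $\|w^*L_\epsilon(\mu)\|=\sigma$ and a unit vector $y$ orthogonal to $x$, and let $z=\left[\begin{smallmatrix}0\\w\otimes y\end{smallmatrix}\right]$.
The row vector $z^*\cL(\mu)$ has norm $\sigma$ and annihilates $v$.
Hence $1=\|z^*\cL(\mu)\Pi_v\cL(\mu)^{-1}\|\leq\sigma/\sep(\cL)$.

\emph{Step 2: attainment for $\epsilon\geq1$.}
Start from any solution $M(\lambda)$ of \eqref{eq:M}, with its $v_2$ and $H_2$.
Since $\mu\neq\lambda_0$ and $\epsilon\geq1$, the vector $v_1$ is not in the range of $U$.
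So there is a matrix $C$ with $CU=H_2$ and $Cv_1=v_2$.
Define
\[
R:=K_\epsilon^+-U(\Pi_{v_1}U)^+\Pi_{v_1}K_\epsilon^+ .
\]
Then $K_\epsilon R=I$ and
\[
\Pi_{v_1}R=\big(I-\Pi_{v_1}U(\Pi_{v_1}U)^+\big)\Pi_{v_1}K_\epsilon^+ .
\]
Thus $\|\Pi_{v_1}R\|\leq1/\sigma$, and the ranges of $\Pi_{v_1}R$ and $\Pi_{v_1}U$ are orthogonal.
Following \eqref{eq:moves}, set
\[
M'(\lambda):=M(\lambda)+(L_\eta(\lambda)^T\otimes I_n)C,\qquad
M''(\lambda):=M'(\lambda)-M'(\mu)R\,(L_\epsilon(\lambda)\otimes I_n),
\]
where the primes are labels.
By \eqref{eq:v2} and \eqref{eq:MU},
\[
M''(\lambda_0)v_1=0,\qquad M''(\mu)U=VP(\mu)/\ell,\qquad M''(\mu)R=0 .
\]
The linearization $\cL''$ built from $M''$ therefore has the eigenvector $v''=\left[\begin{smallmatrix}v_1\\0\end{smallmatrix}\right]$.
Multiplication by $\cL''(\mu)$ confirms that
\[
\cL''(\mu)^{-1}r=\begin{bmatrix}\ell\,UP(\mu)^{-1}V^*r_1+Rr_2\\(K_\eta^T)^+r_1\end{bmatrix}
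\qquad\text{for } r=\begin{bmatrix}r_1\\r_2\end{bmatrix}.
\]
Using the orthogonality of the two ranges and \eqref{eq:basic}, we find
\[
\|\Pi_{v''}\cL''(\mu)^{-1}r\|^2\leq\ell^2\kappa_\epsilon^2\|V^*r_1\|^2+\frac{\|r_2\|^2+\|(I-VV^*)r_1\|^2}{\sigma^2}
\leq\max\{\ell\kappa_\epsilon,1/\sigma\}^2\|r\|^2 .
\]
So $\cL''$ attains \eqref{eq:min}.

\emph{Step 3: attainment for $\epsilon=0$.}
Now $U=I_n$, $v_1=x$ and $\kappa_\epsilon=\kappa(0)$.
The vector $b:=H_2x-v_2$ is unchanged by \eqref{eq:moves}, so in general $H_2$ and $v_2$ cannot both be removed.
We tilt the eigenvector towards $b$ instead.
Put
\[
p:=P(\mu)x,\qquad \phi^*:=\frac{p^*P(\mu)}{\|p\|^2},\qquad s:=\frac1{\kappa(0)\|p\|},\qquad C:=H_2-b\,(sx^*+\phi^*),
\]
and let $\cL'$ be built from $M(\lambda)+(L_\eta(\lambda)^T\otimes I_n)C$.
For $\cL'$, the matrix $H_2$ becomes $H_2-C=b(sx^*+\phi^*)$.
Since $\phi^*x=1$, the vector $v_2$ becomes $v_2-Cx=sb$.
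So the eigenvector is $v'=\left[\begin{smallmatrix}x\\sb\end{smallmatrix}\right]$.

Given $r\in\C^{dn}$, let $w=\ell V^*r$ and $y=P(\mu)^{-1}w$.
By \eqref{eq:solve},
\[
\cL'(\mu)^{-1}r-\Big(x^*y+\frac{\phi^*y}{s}\Big)v'
=\begin{bmatrix}\Pi_xy-(\phi^*y/s)\,x\\(K_\eta^T)^+r\end{bmatrix}.
\]
Because $\Pi_xP(\mu)^{-1}p=0$, we have $\|\Pi_xy\|\leq\kappa(0)\|\Pi_pw\|$.
Also $|\phi^*y|/s=\kappa(0)|p^*w|/\|p\|$.
The first block therefore has norm at most $\kappa(0)\|w\|$, and
\[
\|\Pi_{v'}\cL'(\mu)^{-1}r\|^2\leq\ell^2\kappa(0)^2\|V^*r\|^2+\frac{\|(I-VV^*)r\|^2}{\sigma^2}.
\]
So $\cL'$ attains \eqref{eq:min}.
\end{proof}

We have $\ell\geq\|\Lambda_{d-1}(\mu)\|\geq\max\{1,|\mu|^{d-1}\}$.
Hence \eqref{eq:newbound} contains the Frobenius bound of \cite{NT}, and it improves \cite[Theorem 5.2]{Perez}.
For $|\mu|=1$ the right-hand side is smaller than in \cite{Perez} by the factor $\sqrt{(\epsilon+1)(\eta+1)}$.

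The left-hand side of \eqref{eq:newbound} is at least $\sin\theta_\epsilon$.
For $\epsilon\geq1$, then, the right-hand side also bounds the error in the eigenvalue.
This is why it can be pessimistic for the eigenvector.

\begin{corollary}\label{cor:exact}
If $\kappa(0)\geq\sqrt{d-1}$, some block Kronecker linearization of $P(\lambda)$ of type $(0,d-1)$ has $\beta(\cL)=\kappa(0)$.
If $\epsilon\geq1$, then $\sin\angle(x,\tx)<\beta(\cL)\|P(\mu)\tx\|$ for every $\cL$ of type $(\epsilon,\eta)$ and every unit vector $\tx$ that is not orthogonal to $x$.
\end{corollary}
\begin{proof}
The first $d-1$ columns of $L_{d-1}(\mu)$ form a triangular Toeplitz matrix.
Its inverse has norm at most $\sum_{j=0}^{d-2}|\mu|^j\leq\sqrt{d-1}\,\|\Lambda_{d-1}(\mu)\|$.
So $1/(\ell\sigma)\leq\sqrt{d-1}$ when $\epsilon=0$, and the first claim follows from \eqref{eq:min}.
The second follows from \eqref{eq:newbound}, since $\sin\theta_\epsilon>0$.
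\end{proof}

The minimizers in Theorem \ref{thm:min} depend on $\lambda_0$, $x$ and $\mu$, and their norms may be large.
However, the value $\kappa(\sin\theta_\epsilon)$ can be approached without this information.
For $\tau>0$, let $\cL_\tau$ be the pencil \eqref{eq:BK} with $M(\lambda)$ replaced by $\tau M(\lambda)$.
It is a block Kronecker linearization of $\tau P(\lambda)$.
It is also an admissible linearization of $P(\lambda)$, with $\tau g$ in place of $g$, and as such it has
\[
\beta(\cL_\tau)=\frac{\tau}{\ell\,\sep(\cL_\tau)}.
\]

\begin{theorem}\label{thm:scaling}
For every block Kronecker linearization $\cL$ of type $(\epsilon,\eta)$, the constant $\beta(\cL_\tau)$ is nondecreasing in $\tau$ and tends to $\kappa(\sin\theta_\epsilon)$ as $\tau\to0$.
For $\epsilon=0$ the limit is the best possible constant $\kappa(0)$.
\end{theorem}
\begin{proof}
Let $E_\tau$ and $E'_\tau$ be the matrices $\diag(I,\tau I)$ partitioned like the rows and the columns of \eqref{eq:BK}, respectively.
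Then $\tau\cL_\tau(\mu)^{-1}=E'_\tau\cL(\mu)^{-1}E_\tau$, and the eigenvector of $\cL_\tau$ is $E_\tau'v$.
Hence
\[
\ell\,\beta(\cL_\tau)=\big\|\Pi_{E'_\tau v}E'_\tau\cL(\mu)^{-1}E_\tau\big\|
=\max_{\|E_\tau^{-1}r\|\leq1}\ \min_{\xi\in\C}\big\|E'_\tau(\cL(\mu)^{-1}r-\xi v)\big\| .
\]
In the last expression, both the feasible set and the objective grow with $\tau$.
By \eqref{eq:solve}, the leading block of $\cL(\mu)^{-1}$ is $\ell UP(\mu)^{-1}V^*$.
So the middle expression tends to $\ell\|\Pi_{v_1}UP(\mu)^{-1}\|$, which equals $\ell\kappa(\sin\theta_\epsilon)$ by \eqref{eq:PiU}.
\end{proof}

\begin{remark}
The factor $\ell$ in \eqref{eq:newbound} cannot be replaced by a larger function of $\mu$, $\epsilon$ and $\eta$, even if the left-hand side is reduced to $\sin\angle(x,\tx)$.
To see this, take $P=\diag(p_1,\dots,p_n)$ and $x=e_1$, with $|p_2(\mu)|\leq|p_1(\mu)|$.
Then $\kappa(1)=\kappa(0)$, and Theorem \ref{thm:scaling} shows that the bound for $\tau P(\lambda)$ is asymptotically attained as $\tau\to0$.
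\end{remark}

\subsection{The bound of a fixed linearization}

We turn to linearizations chosen without reference to the eigenpair.
The factors in the next theorem do not depend on $n$, $\lambda_0$ or $\mu$.
We have not tried to optimize their dependence on $d$.

\begin{theorem}\label{thm:two}
Let $\cL$ be a block Kronecker linearization of $P(\lambda)$ of type $(\epsilon,\eta)$, and let $\omega:=d(1+\|M\|_c)$.
\begin{itemize}
\item[\rm(a)] If $\epsilon\geq1$, then
\[
\frac{\kappa(\chi)}{\sqrt2}\leq\beta(\cL)\leq3\omega^6\,\kappa(\chi).
\]
\item[\rm(b)] If $\epsilon=0$, then
\[
\frac{\kappa(\chi\|Px\|_c)}{\sqrt2\,\omega^2}\leq\beta(\cL)\leq(2\omega+d^2)\,\kappa(\chi\|Px\|_c).
\]
\end{itemize}
\end{theorem}
\begin{proof}
Put $m:=\|M\|_c$.
From \eqref{eq:BK}, \eqref{eq:svals}, \eqref{eq:v2} and the definition of $H_2$,
\begin{equation}\label{eq:sizes}
\|\cL\|_c\leq m+\sqrt2\leq\sqrt2(1+m),\qquad \|v\|\leq1+dm\leq\omega,\qquad\|H\|\leq1+dm\leq\omega .
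\end{equation}

(a) The two coefficients of $L_\epsilon(\lambda)$ select, up to sign, the first $\epsilon$ and the last $\epsilon$ entries of a vector.
Hence $\|L_\epsilon\,u_\epsilon(\lambda_0)\|_c\geq1$.
Using \eqref{eq:vecpencil}, \eqref{eq:svals} and $L_\epsilon(\mu)u_\epsilon(\mu)=0$, we get
\[
\chi\rho\leq\|L_\epsilon(\mu)u_\epsilon(\lambda_0)\|\leq\sqrt2\,\rho\sin\theta_\epsilon .
\]
The lower bound now follows from Theorem \ref{thm:min} and \eqref{eq:kappaprops}.

For the upper bound, choose $g_\perp$ and $h_\perp$ block diagonal.
Then
\[
D=\begin{bmatrix}N&T_\eta\\T_\epsilon&0\end{bmatrix},\qquad
D^{-1}=\begin{bmatrix}0&T_\epsilon^{-1}\\T_\eta^{-1}&-T_\eta^{-1}NT_\epsilon^{-1}\end{bmatrix},
\]
where $\|N\|\leq\rho m$ and $T_k$ is a square matrix with the singular values of $K_k$.
Therefore
\[
\rho\|D^{-1}\|\leq\frac\rho\sigma+\frac{\rho^2m}{\sigma^2}\leq\frac d{\sqrt2}+\frac{d^2m}{2}\leq\frac{d\omega}2 .
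\]
With \eqref{eq:sizes} this gives $\gamma(\cL)\leq\omega^2$.
Since $\nu(\cL)\leq1$, Theorem \ref{thm:general} completes the proof of (a).

(b) Write $\cL(\lambda)v=(\lambda-\lambda_0)q$.
Multiplying by $\Lambda_{d-1}(\lambda)^T\otimes I_n$ gives
\[
P(\lambda)x=(\lambda-\lambda_0)(\Lambda_{d-1}(\lambda)^T\otimes I_n)q .
\]
So the vector with blocks $A_dx,\dots,A_0x$ equals $-(L_d(\lambda_0)^T\otimes I_n)q$.
By \eqref{eq:svals} and \eqref{eq:vecpencil},
\begin{equation}\label{eq:Lv}
\frac{\|Px\|_c}{\sqrt2}\leq\|\cL v\|_c\leq\frac{(d+1)\|Px\|_c}{\sqrt2}.
\end{equation}
With \eqref{eq:sizes} this yields $\nu(\cL)\geq\|Px\|_c/\omega^2$.
The lower bound follows from Theorem \ref{thm:general} and \eqref{eq:kappaprops}.

For the upper bound, let $t:=\chi\|Px\|_c$.
The first block of $v-Hx$ is zero, and the second is $(K_\eta^T)^+\cL(\mu)v$.
By \eqref{eq:vecpencil} and \eqref{eq:Lv},
\[
\|\Pi_vHx\|\leq\|v-Hx\|\leq\frac{\chi\rho\,\|\cL v\|_c}{\sigma}\leq d^2t .
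\]
Hence $\|\Pi_vHy\|\leq\omega\|\Pi_xy\|+d^2t|x^*y|$ for all $y$, and \eqref{eq:solve} gives
\[
\beta(\cL)\leq(\omega+d^2)\kappa(t)+\frac1{\ell\sigma}.
\]
Finally, \eqref{eq:kappaprops} and \eqref{eq:basic} give $1\leq\kappa(0)\|P(\mu)\|\leq\kappa(0)\ell\rho m$.
So $1/(\ell\sigma)\leq\kappa(0)\rho m/\sigma\leq\omega\kappa(t)$.
\end{proof}

\begin{remark}\label{rem:when}
Suppose that $\omega$ is moderate.
By \eqref{eq:kappaprops}, the bound in (b) can be much smaller than the bound in (a) only if $\|Px\|_c$ is small, as happens when $P(\lambda)$ has badly scaled columns.
By \eqref{eq:loss}, both bounds are within a moderate factor of $\kappa(0)$ unless $\|P(\mu)x\|\ll\chi\|P(\mu)\|$.
For $\mu$ close to $\lambda_0$, this exceptional case means that the derivative $P'(\lambda_0)$ nearly annihilates $x$.
\end{remark}

\subsection{The two Frobenius companion forms}

We can now compare the Frobenius forms with linearizations of arbitrary structure.
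Let $\mathcal{F}$ and $\mathcal{S}$ denote the first and the second Frobenius companion form.
Let $\mathcal{S}_\tau$ be the scaled pencil of Theorem \ref{thm:scaling}, so that $\mathcal S_1=\mathcal S$.

\begin{theorem}\label{thm:extremal}
Let $L(\lambda)$ be any admissible linearization of $P(\lambda)$.
\begin{itemize}
\item[\rm(a)] $\beta(L)\leq3\sqrt2\,\gamma(L)^3\beta(\mathcal F)$.
\item[\rm(b)] Suppose that $\|P\|_c=1$ and that $L(\lambda)$ satisfies \eqref{eq:left}.
Then, for $0<\tau\leq1$,
\[
\beta(\mathcal S_\tau)\leq3d^2\kappa(\tau\chi\|Px\|_c)\leq6d^2\max\{1,\tau\Gamma(L)\}\,\beta(L).
\]
Moreover, $\mathcal S_\tau$ itself satisfies \eqref{eq:left}, with $\Gamma(\mathcal S_\tau)\leq4d^{3/2}/\tau$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) follows from Theorem \ref{thm:general}, from $\nu(L)\leq1$, and from the lower bound in Theorem \ref{thm:two}(a).

For (b), note that the block $M(\lambda)$ of $\mathcal S$ has $\|M\|_c\leq\|P\|_c=1$.
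Apply Theorem \ref{thm:two}(b) to $\tau P(\lambda)$, whose function \eqref{eq:kappa} is $\kappa/\tau$.
Since $\omega\leq2d$ and $4d+d^2\leq3d^2$, this proves the first inequality.
The second follows from \eqref{eq:kappaprops} and Corollary \ref{cor:tradeoff}.
Finally, $\mathcal S_\tau$ satisfies \eqref{eq:left} with $f=e_1$ and $F(\lambda)=\tau^{-1}\Lambda_{d-1}(\lambda)^T\otimes I_n$.
By \eqref{eq:sizes},
\[
\Gamma(\mathcal S_\tau)\leq\frac{\sqrt d\,(1+\sqrt2)(1+d)}{\tau}\leq\frac{4d^{3/2}}{\tau}.\qedhere
\]
\end{proof}

Thus Corollary \ref{cor:tradeoff} is sharp up to factors that depend only on $d$, and the scaled second Frobenius forms attain it.

\section{Examples}\label{sec:examples}

We first show that the gaps between $\beta(\mathcal F)$, $\beta(\mathcal S)$ and $\kappa(0)$ can be arbitrarily large.

\begin{example}\label{ex:diag}
Let $0<a,b\leq1$ and
\[
P(\lambda)=\diag\big(a\lambda(\lambda-b),\ \lambda^2+1\big),\qquad\lambda_0=0,\qquad x=e_1 .
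\]
Here $\max_i\|A_i\|=1$, which is the normalization used in \cite{Perez}.
After a permutation, each Frobenius form is a direct sum of two $2\times2$ pencils.
The summand that belongs to $\lambda^2+1$ is unitary at $\lambda=0$.
For $\mathcal F$ and $\mathcal S$, respectively, the other summand $T(\lambda)$ and its eigenvector $w$ are
\[
\begin{bmatrix}a(\lambda-b)&0\\-1&\lambda\end{bmatrix},\ \begin{bmatrix}0\\1\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}a(\lambda-b)&-1\\0&\lambda\end{bmatrix},\ \begin{bmatrix}1\\-ab\end{bmatrix}.
\]
The separation of a $2\times2$ pencil is $|\det T(\mu)|\,\|w\|/\|T(\mu)w\|$.
Letting $\mu\to0$, we obtain
\[
\kappa(0)\to1,\qquad\beta(\mathcal F)\to\frac1{ab},\qquad\beta(\mathcal S)\to\frac1b\sqrt{\frac{1+b^2}{1+a^2b^2}} .
\]
For $b=1$ and $a=10^{-8}$ the eigenvalues are $0,1,\pm\mathrm i$.
In the limit, the bound of \cite{NT} exceeds the best constant by the factor $10^8$, while the second Frobenius form loses less than $\sqrt2$.
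Since $\kappa(\sin\theta_1)\to1/(ab)$, Theorems \ref{thm:min} and \ref{thm:scaling} show that no other linearization of type $(1,0)$ does better in the limit, whatever the value of $\tau$.

For small $b$ both unscaled forms are pessimistic, because the close eigenvalues $0$ and $b$ share the eigenvector $x$.
We claim no novelty for the fact that a shared eigenvector can be well determined; compare \cite{NT}.
\end{example}

The first test polynomial of \cite{Perez} has independent complex Gaussian entries.
For such polynomials the unavoidable loss $\kappa(\sin\theta_\epsilon)/\kappa(0)$ is small with high probability.
The proof integrates over the set of eigenpairs, as Armentano and Beltr\'an \cite{AB} did for eigenvalue condition numbers.

\begin{theorem}\label{thm:gauss}
Let the entries of $A_0,\dots,A_d$ be independent standard complex Gaussian variables, and let $0<\delta<1$.
With probability at least $1-dn\,\delta^{2(n-1)}$, every eigenpair $(\lambda_0,x)$ satisfies
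\[
\lim_{\mu\to\lambda_0}\frac{\kappa(\sin\theta_\epsilon)}{\kappa(0)}\leq\frac1\delta\qquad\text{for }\epsilon=0,\dots,d-1 .
\]
\end{theorem}
\begin{proof}
Almost surely there are $dn$ finite simple eigenvalues, and no eigenvector has a zero first entry.
Let $[\,x,\ X\,]$ be unitary and let $J:=[\,P'(\lambda_0)x,\ P(\lambda_0)X\,]$.
This matrix is nonsingular because $\lambda_0$ is simple.
As $\mu\to\lambda_0$,
\[
P(\mu)[\,x,\ X\,]\diag\big((\mu-\lambda_0)^{-1},I\big)\to J,\qquad
\frac{\sin\theta_k}{|\mu-\lambda_0|}\to s_k:=\frac{\|\Pi_{\Lambda_k(\lambda_0)}\Lambda_k'(\lambda_0)\|}{\|\Lambda_k(\lambda_0)\|}.
\]
Hence $\kappa(\sin\theta_\epsilon)\to\|\diag(s_\epsilon,I)J^{-1}\|$ and $\kappa(0)\to\|\Pi_{e_1}J^{-1}\|$.

If $|\lambda_0|=e^\alpha$ with $\alpha\neq0$, then $|\lambda_0|^2s_k^2$ is the variance of $j\in\{0,\dots,k\}$ under weights proportional to $e^{2\alpha j}$.
That is,
\[
4|\lambda_0|^2s_k^2=\frac1{\sinh^2\alpha}-\frac{(k+1)^2}{\sinh^2((k+1)\alpha)} .
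\]
This increases with $k$.
By continuity, $s_\epsilon\leq s_d$ for every $\lambda_0$.
Put $\widehat J:=J\diag(1/s_d,I)$, and let $w$ be a unit right singular vector for its smallest singular value.
Then
\begin{equation}\label{eq:ratio}
\lim_{\mu\to\lambda_0}\frac{\kappa(\sin\theta_\epsilon)}{\kappa(0)}\leq\frac{\|\widehat J^{-1}\|}{\|\Pi_{e_1}\widehat J^{-1}\|}\leq\frac1{\|\Pi_{e_1}w\|}.
\end{equation}

The eigenpairs are the zeros $\zeta=(\lambda_0,z)\in\C\times\C^{n-1}$ of $Y(\zeta):=P(\lambda_0)\left[\begin{smallmatrix}1\\z\end{smallmatrix}\right]$.
This is a holomorphic Gaussian field whose value at each $\zeta$ has a density $p_\zeta$.
The weighted Kac--Rice formula \cite[Chapter 6]{AW} states that, for weights $\varphi\geq0$,
\begin{equation}\label{eq:KR}
\mathbb E\sum_{Y(\zeta)=0}\varphi(\zeta,P)=\int_{\C^n}\mathbb E\Big[\,|\det Y'(\zeta)|^2\,\varphi(\zeta,P)\ \Big|\ Y(\zeta)=0\Big]\,p_\zeta(0)\,d\zeta .
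\end{equation}
Fix $\zeta$, and with it $x$ and $X$, and condition on $Y(\zeta)=0$.
Then $P(\lambda_0)=P(\lambda_0)XX^*$, so $|\det Y'(\zeta)|$ is a deterministic multiple of $|\det\widehat J|$.

The vectors $A_ix$ are independent of the matrices $A_iX$.
The entries of $P(\lambda_0)X$ are therefore unaffected by the conditioning, and they have variance $\|\Lambda_d(\lambda_0)\|^2$.
The entries of $P'(\lambda_0)x$ have conditional variance $s_d^2\|\Lambda_d(\lambda_0)\|^2$.
So $\widehat J$ has independent, identically distributed, centered complex Gaussian entries.
Consequently $w$ is uniform on the unit sphere up to a phase, and it is independent of $|\det\widehat J|$.
For such a vector, $\Pr(\|\Pi_{e_1}w\|<\delta)=\delta^{2(n-1)}$.

Apply \eqref{eq:KR} once with the indicator of this event and once with $\varphi=1$.
The comparison shows that the expected number of eigenpairs with $\|\Pi_{e_1}w\|<\delta$ is $dn\,\delta^{2(n-1)}$.
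Markov's inequality and \eqref{eq:ratio} finish the proof.
\end{proof}

The ratio in Theorem \ref{thm:gauss} does not change when $P(\lambda)$ is multiplied by a scalar.
For the values $n=10$ and $d=5$ used in \cite{Perez}, the probability that it exceeds $2$ at some eigenpair is below $2\cdot10^{-4}$.
A test of that kind is therefore very unlikely to display the behavior of Example \ref{ex:diag}.

\end{document}
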